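# Tree Statistics of the Tangent Kernel Determine Exactly How Well Reward Hacking Can Be Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier's confusion matrix does not determine whether reinforcement learning from verifiable rewards (RLVR) will exploit its errors. Recent work therefore adds gradient features from a bank of base-model rollouts. We determine how well any method can predict from such a bank, for log-linear policies with sub-Gaussian features of large effective dimension $d$. The answer is governed by *tree statistics* of the labeled tangent kernel, whose first order is the confusion matrix. For bank sizes between $d^{1-1/k}$ and $d^{1-1/(k+1)}$, the minimax error in predicting final accuracy converges to exactly the error of a predictor that knows the statistics of trees with at most $k$ vertices and nothing else. Prediction thus has infinitely many phase transitions. Below $\sqrt d$ rollouts, gradients give no worst-case improvement over confusion matrices. Yet any fixed horizon can be predicted to any fixed precision from polynomially fewer rollouts than training requires, a regime in which frozen-kernel simulation can fail completely. The saving shrinks rapidly with the horizon, even when the policy and the ground truth are fully known.

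## 1 Introduction

RLVR often relies on verifiers that accept some wrong answers. Training can amplify these answers until reward rises while accuracy falls. One would like to detect this in advance, at a fraction of the cost of training.

Anonymous (2026) showed that the confusion matrix cannot do so: for a log-linear policy, two verifiers with equal confusion matrices can lead to accuracies one and zero. That paper proposed sampling a *bank* of base-model rollouts and simulating training with their tangent kernel. The simulation often ranks verifiers well, but has no guarantee.

This leaves the premise of the approach open. Which gradient information determines the outcome? How much of it does a finite bank contain? And is predicting cheaper than training at all? We answer these questions for log-linear policies in high dimension. Our contributions are as follows:

1. **The exact limit of prediction.** We identify the limiting minimax error, including its constant, at every sublinear power of $d$ other than the critical sizes $d^{1-1/k}$ (Theorem 1). The lower bound allows unlimited computation and adaptive rollouts from a bounded parameter region.
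2. **No fixed order suffices.** Two verifiers can agree on all tree statistics of order at most $k$ and reach nearly opposite accuracies after $O(\log^2 k)$ steps. Knowing the policy and the ground truth does not remove this obstacle (Theorem 2).
3. **Prediction is cheaper than training.** An explicit simulation reaches any fixed precision at any fixed horizon with $d^{1-\Omega(1)}$ rollouts (Theorem 3). Training and frozen-kernel simulation can both require nearly $d$ (Proposition 5). The guarantee extends to analytic policies whose kernel drifts (Proposition 6).

## 2 Related Work

**Predicting the effect of verifier errors.** Rad et al. (2026) relate learning under random verifier errors to Youden's index. Shang et al. (2026) and Moya et al. (2026) analyze gradient flow under imperfect rewards, and Deng et al. (2026) study prediction of the onset of hacking. We take the prediction problem, the bank and the log-linear model from Anonymous (2026), and ask what is statistically possible.

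**Estimation with too little data to learn.** The closest statistical work is Kong & Valiant (2018). Building on Dicker (2014), they estimate the risk of the best linear predictor from $d^{1-1/k}$ samples, with $k$ depending on the precision, and prove lower bounds. Their estimators multiply kernel entries along paths of distinct samples. Ours extend this idea to trees, which nonlinear dynamics require. Our main addition is the converse: we turn *every* pair of instances with matching tree statistics into an indistinguishable pair, which gives the exact minimax error.

**Trees and information percolation.** Tree expansions of dynamics go back to Butcher (1963), and our statistics are homomorphism densities (Lovász, 2012). Our lower bounds use the channel comparison method of Polyanskiy & Wu (2017; 2020); see also Abbe & Boix-Adserà (2020). The critical sizes arise as the tree thresholds of Erdős & Rényi (1960). Testing between two planted models has been studied for low-degree tests (Rush et al., 2023; Skeja et al., 2026), whereas our bounds cover all tests. Theorem 2 uses a staircase function in the spirit of Abbe et al. (2021).

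## 3 Problem Setup

Fix a finite prompt set $Q$. An *instance* $P$ specifies, for each $q\in Q$, the law of a base-policy rollout
$$(x,r,r^\star)\in\mathbb R^D\times\{0,1\}^2 .$$
Here $x$ is the gradient feature, $r$ the verifier reward and $r^\star$ the oracle reward. The dimension $D$ is arbitrary. Different completions may share a feature, so the labels need not be functions of $x$.

The policy $\pi_\theta(\cdot\mid q)$ reweights the base law proportionally to $e^{\langle\theta,x\rangle}$. Let $V(\theta)$ and $U(\theta)$ be the means of $r$ and $r^\star$ under $\pi_\theta$ on a uniform prompt. For $\eta\in(0,1]$, training follows
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t+\eta\nabla V(\theta_t).\tag{1}$$
We want to predict $U_T(P):=U(\theta_T)$, where $T\ge1$.

Let $\mathcal P$ be the class of instances with
$$\mathbb E[e^{\langle\theta,x\rangle}\mid q]\le e^{\|\theta\|^2/2}\qquad\text{for all }\theta,q.\tag{2}$$
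This forces $\mathbb E[x\mid q]=0$, so $x$ is indeed the gradient of $\log\pi_\theta$ at zero. Let $\mathcal P_d\subset\mathcal P$ consist of the instances with $\mathbb E[\|x\|^4\mid q]\le d^2$ for all $q$. Thus $d$ is an effective dimension: it compares the diagonal of the kernel with the squared feature scale in a single direction.

A *bank* contains $M$ independent base rollouts per prompt. A predictor $\widehat U$ is any randomized function of their features and both labels. The minimax error is
$$\mathcal R_T(M,d):=\inf_{\widehat U}\ \sup_{P\in\mathcal P_d}\mathbb E\,|\widehat U-U_T(P)|.$$
Limits are taken as $d\to\infty$ with $Q,\eta,T$ and the order $k$ fixed. We write $A\ll B$ for $A/B\to0$.

## 4 Limits of prediction from a bank

### 4.1 The exact minimax error

A *type* is a triple $a=(q,i,j)\in Q\times\{0,1\}^2$. Write
$$\mathbb E_a[f]:=\mathbb E[\mathbf 1\{r=i,r^\star=j\}f(x)\mid q].$$
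Let $\tau$ be a tree with a type $a(v)$ at each vertex. Draw an independent rollout for each vertex from the prompt of its type. The *tree statistic* is
$$S_\tau(P):=\mathbb E\Big[\prod_{v}\mathbf 1\{\text{rollout $v$ has type }a(v)\}\prod_{uv\in E(\tau)}\langle x_u,x_v\rangle\Big].$$
Its *order* is the number of vertices $|\tau|$, and $S_{\le k}$ collects the statistics of order at most $k$. A predictor that knows $S_{\le k}(P)$ and nothing else has optimal worst-case error
$$E_k(T):=\tfrac12\sup\big\{|U_T(P)-U_T(P')| : P,P'\in\mathcal P,\ S_{\le k}(P)=S_{\le k}(P')\big\}.$$

**Theorem 1.** *For every $k\ge1$, if $d^{1-1/k}\ll M\ll d^{1-1/(k+1)}$, then*
$$\mathcal R_T(M,d)\longrightarrow E_k(T).$$
*If $M=\lceil d^\beta\rceil$ with $\beta$ strictly between these exponents, the limit is unchanged when each rollout $(x,r,r^\star)$ may be drawn from an adaptively chosen $\pi_\theta$, with $\theta$ in a ball of any fixed radius.*

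The second statement covers pilot runs of group-baseline policy gradient that stay in the ball, since their updates depend only on the observed features and rewards. With $\mu_a=\mathbb E_a[x]$ and $\Sigma_a=\mathbb E_a[xx^\top]$, the first three regimes are as follows.

| Bank size | Worst-case equivalent knowledge |
|---|---|
| $1\ll M\ll d^{1/2}$ | the per-prompt confusion matrices |
| $d^{1/2}\ll M\ll d^{2/3}$ | the above and all $\mu_a^\top\mu_b$ |
| $d^{2/3}\ll M\ll d^{3/4}$ | the above and all $\mu_a^\top\Sigma_b\mu_c$ |

### 4.2 Insufficiency of every fixed order

The failure of confusion matrices recurs at every order, even when the verifier is the only unknown.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon\in(0,1/2)$. For all large $d$, there are a base policy, an oracle, and verifiers $r^{(\sigma,w)}$ indexed by a sign $\sigma$ and a sign vector $w$, giving instances in $\mathcal P_d$ with these properties.*

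*(a) For all $T\ge C_{\eta,\varepsilon}\log^2(k+1)$, we have $U_T\ge1-\varepsilon$ if $\sigma=1$ and $U_T\le\varepsilon$ if $\sigma=-1$.*

*(b) If $w$ is uniform and $M\ll d^{1-1/(k+1)}$, the total variation distance between the banks for $\sigma=1$ and $\sigma=-1$ tends to zero.*

*(c) All these instances have the same $S_{\le k}$.*

### 4.3 Proof intuition

Trees arise in training because each update is an expectation involving inner products with earlier updates, which are themselves such expectations.

They arise in the bank for a different reason. Hide a low-dimensional instance in a random subspace and add a little binary noise to every coordinate. Each entry of the feature matrix then carries $O(1/d)$ information. It is at least as informative to reveal a much less noisy version of each entry with probability $O(1/d)$ and erase it otherwise.

The revealed entries form a sparse graph between rollouts and coordinates. When $M^{k+1}\ll d^k$, its components are trees containing at most $k$ rollouts. On such a component, the law of the revealed entries depends only on $S_{\le k}$. The full proofs are in Appendices B–D.

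## 5 Tree simulation

We now give an explicit predictor. It estimates tree statistics from the kernel and then simulates training on those statistics.

**Estimating the statistics.** Split each prompt's rollouts into $k$ batches of size $\lfloor M/k\rfloor$, and give each vertex of $\tau$ its own batch. Let $\widehat S_\tau$ average the product defining $S_\tau$ over all choices of one rollout per vertex. Summing from the leaves inward takes one kernel matrix–vector product per edge. No rollout is used twice in a product.

**Exact dynamics.** Put $Z_a(\theta)=\mathbb E_a[e^{\langle\theta,x\rangle}]$ and $G_a(\theta)=\mathbb E_a[xe^{\langle\theta,x\rangle}]$. For any real vector $Z$ indexed by types, with positive part $Z^+$, define
$$N_q=\max\Big\{1,\sum_{i,j}Z^+_{qij}\Big\},\qquad c_{qij}(Z)=\frac{i-\sum_{j'}Z^+_{q1j'}/N_q}{|Q|N_q},\qquad u(Z)=\sum_{q,i}\frac{Z^+_{qi1}}{|Q|N_q}.$$
Jensen's inequality gives $\sum_{i,j}Z_{qij}(\theta)\ge1$. Hence
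$$\nabla V(\theta)=\sum_ac_a(Z(\theta))\,G_a(\theta),\qquad U(\theta)=u(Z(\theta)).\tag{3}$$

**Truncated dynamics.** Suppose $\tau$ has a root of type $a$ with child subtrees $\tau_1,\dots,\tau_l$. Define its *message* $h_\tau$ recursively. Integrating out the subtrees gives the second identity in
$$h_\tau:=\mathbb E_a\Big[x\prod_{i=1}^l\langle x,h_{\tau_i}\rangle\Big],\qquad S_\tau=\mathbb E_a\Big[\prod_{i=1}^l\langle x,h_{\tau_i}\rangle\Big].\tag{4}$$
Replace $e^s$ by $\sum_{l<L}s^l/l!$ in $Z$ and $G$ to obtain $Z^L$ and $G^L$. Running (1) and (3) with these gives iterates $\theta^L_t$.

If $\theta$ is a linear combination of messages of order at most $s$, then (4) expands $G^L_a(\theta)$ in messages, and $Z^L_a(\theta)$ in tree statistics, of order at most $1+(L-1)s$. We can therefore update the coefficients of $\theta_t^L$ from tree statistics alone, without computing any message. By induction,
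$$u(Z^L(\theta^L_T))=F_L(S_{\le L^T})$$
for an explicit continuous function $F_L$ with values in $[0,1]$. It does not depend on the instance or its dimension.

**Theorem 3.** *There is a constant $C$, depending only on $|Q|$, such that for all $L\ge2$, $k=L^T$ and $P\in\mathcal P$,*
$$|U_T(P)-F_L(S_{\le k}(P))|\le \exp(C^T)\,2^{-L}.$$
*If $M\gg d^{1-1/k}$, the expected error of $F_L(\widehat S_{\le k})$ obeys the same bound up to $o(1)$, uniformly over $\mathcal P_d$.*

The kernel can be reused across verifiers. By the usual median argument, $O(\log J)$ independent banks suffice to screen $J$ verifiers simultaneously.

**Corollary 4.** *For each $T$, the errors $E_k(T)$ are positive and tend to zero, so the limit in Theorem 1 has infinitely many jumps. For $\varepsilon\in(0,1/2)$, let $k^\star=\min\{k:E_k(T)\le\varepsilon\}$. Then*
$$\inf\Big\{\beta>0:\limsup_{d\to\infty}\mathcal R_T(\lceil d^\beta\rceil,d)\le\varepsilon\Big\}=1-\frac1{k^\star}.$$
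*For large $T$, we have $e^{c\sqrt T}\le k^\star\le e^{CT^2}$, where $c,C>0$ depend only on $\varepsilon,\eta,|Q|$.*

## 6 Comparison with training and frozen-kernel simulation

For one prompt, the simulation of Anonymous (2026) keeps logits $\ell_t$ on the bank. With kernel $K_{ij}=\langle x_i,x_j\rangle$, it starts at $\ell_0=0$ and iterates
$$p_t=\operatorname{softmax}(\ell_t),\qquad g_t(i)=p_t(i)\Big(r_i-\sum_jp_t(j)r_j\Big),\qquad \ell_{t+1}=\ell_t+\eta Kg_t .$$
It predicts $\sum_ip_T(i)r_i^\star$.

**Proposition 5.** *Let $|Q|=1$.*

*(a) There is a family in $\mathcal P_d$ on which (1) reaches accuracy $0.9$ at a time and parameter norm independent of $d$. Any procedure that uses $o(d)$ adaptive rollouts and outputs a parameter of bounded norm has expected accuracy at most $1/2+o(1)$ on some member of the family.*

*(b) There is an instance in $\mathcal P_d$ with $U_T=1/2$ for which the frozen-kernel prediction tends to $1$ in probability whenever $1\ll M\ll d/\log d$.*

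The failure in (b) comes from the kernel's diagonal, through which each rollout reinforces itself. Tree simulation never uses the diagonal.

Sublinear prediction also survives kernel drift, if higher derivatives at the base model are available.

**Proposition 6.** *Let $\pi_\theta$ be a smooth full-support policy on a finite completion set, trained by (1). Put $f(\theta)=\pi_\theta(c\mid q)/\pi_0(c\mid q)$ for a base completion $c$. Suppose there are constants $\rho,B,B_1,B_2,\dots$, independent of $d$, such that:*

*(i) $U$ and $V$ extend holomorphically, with modulus at most $B$, to the complex $\rho$-neighborhood of a real convex set containing $\theta_0,\dots,\theta_T$ for every step size in $[0,\eta]$;*

*(ii) for every prompt, every $l\ge1$ and all unit vectors $u_i$,*
$$\mathbb E\,|\nabla^lf(0)[u_1,\dots,u_l]|^2\le B_l,\qquad \mathbb E\,\|\nabla^lf(0)[u_1,\dots,u_{l-1},\cdot]\|^2\le B_l\,d.$$
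*For every $\varepsilon>0$, there is then a $k$ independent of $d$ such that $M\gg d^{1-1/k}$ labeled base rollouts, with these derivatives, suffice to predict $U_T$ with expected error at most $\varepsilon+o(1)$.*

## 7 Discussion

### 7.1 Limitations and future work

The results are worst-case and asymptotic, with a fixed prompt set. The constants grow very quickly with $T$, and we do not claim that tree simulation is practical for long runs. The error $E_k(T)$ is characterized variationally, and the growth of $\log k^\star$ is only located between $\sqrt T$ and $T^2$.

The exact constant in Theorem 1 concerns predictors that access the policy through rollouts. Theorem 2 also covers a fully known policy. Neither covers handcrafted queries to the verifier.

### 7.2 Conclusion

The confusion matrix is the first member of a hierarchy that determines the outcome of log-linear RLVR. Its $k$-th order becomes available at $d^{1-1/k}$ rollouts, and in the worst case a bank is worth exactly the orders it makes available.

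## A Full proof of Theorem 3

For a unit vector $v$, (2) gives $\mathbb E\langle v,x\rangle^2\le1$. Applying $|s|^l\le(l/(e\lambda))^le^{\lambda|s|}$ with $\lambda=\sqrt l$ gives $\mathbb E|\langle v,x\rangle|^l\le2(l/e)^{l/2}$. By Hölder's inequality, for every prompt,
$$\mathbb E\prod_{i=1}^l|\langle v_i,x\rangle|\le l^{l/2}\prod_{i=1}^l\|v_i\|.\tag{5}$$

**Lemma 7.** *On $\mathcal P$, we have $\|h_\tau\|,|S_\tau|\le C_\tau$. Suppose two instances in $\mathcal P$ can be coupled at each prompt so that their labels agree and $\mathbb E\langle v,x-x'\rangle^2\le\gamma^2$ for all unit $v$. Then $\|h_\tau-h'_\tau\|,|S_\tau-S'_\tau|\le C_\tau\gamma$.*

*Proof.* Pair $h_\tau$ with a unit vector and induct on the tree using (4) and (5). For the differences, replace one factor at a time. A replaced factor has the form $\langle x-x',h\rangle+\langle x',h-h'\rangle$, whose $L^2$ norm is $O(\gamma)$ by induction. The product of the other factors has bounded $L^2$ norm by (5) and Hölder's inequality. ∎

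**Lemma 8.** *For $P\in\mathcal P_d$ and $|\tau|\le k\le M$, the estimator $\widehat S_\tau$ is unbiased and*
$$\operatorname{Var}\widehat S_\tau\le C_kM^{-1}(1+d/M)^{k-1}.$$

*Proof.* Unbiasedness follows from independence of the batches. By the Efron–Stein inequality,
$$\operatorname{Var}\widehat S_\tau\le\sum_v\mathbb E\operatorname{Var}(\widehat S_\tau\mid\text{all batches except that of }v).$$
To bound the term for $v$, root the tree at $v$. The estimator is then (4) with each expectation replaced by a batch average. By (5), its conditional variance is at most $C_kM^{-1}\prod_i\|\widehat h_{\tau_i}\|^2$.

At any other vertex, condition on the child messages $\widehat h_i$. The message $\widehat h$ is an average of independent vectors. Bounding its mean by (5), and its variance by Cauchy–Schwarz, $\mathbb E\|x\|^4\le d^2$ and (5), gives
$$\mathbb E\big[\|\widehat h\|^2\mid(\widehat h_i)_i\big]\le C_k(1+d/M)\prod_i\|\widehat h_i\|^2 .$$
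Disjoint subtrees are independent, and there are at most $k-1$ non-root vertices. ∎

*Proof of Theorem 3.* **Size of the iterates.** Let $v$ be a unit vector and $\lambda=1+\|\theta\|$. The normalizer of $\pi_\theta$ is at least one, so Jensen's inequality and (2) give
$$\mathbb E_{\pi_\theta}|\langle v,x\rangle|\le\lambda^{-1}\log\mathbb E_{\pi_\theta}e^{\lambda|\langle v,x\rangle|}\le\frac{\log2+(\|\theta\|+\lambda)^2/2}{\lambda}\le3\lambda.$$
Thus $\|\nabla V(\theta)\|\le3(1+\|\theta\|)$, and $1+\|\theta_t\|\le R:=4^T$ for $t\le T$.

**Truncation error.** The Taylor remainder of $e^s$ is at most $2^{-L}e^{2|s|}$ in modulus. On $\|\theta\|\le R$, Cauchy–Schwarz therefore yields
$$|Z_a^L-Z_a|,\ \|G_a^L-G_a\|\le\sqrt2\,e^{4R^2}2^{-L}.$$
On this ball, $Z_a$, $G_a$ and the derivative of $G_a$ have norm at most $4e^{R^2}$. The functions $c_a$ and $u$ are bounded by one and globally Lipschitz. Consequently, for some $\Lambda=O(e^{5R^2})$ with $\Lambda\ge1$, the exact update map and $U$ are $\Lambda$-Lipschitz on the ball and differ from their truncations by at most $\Lambda2^{-L}$.

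Let $e_t=\|\theta^L_t-\theta_t\|$. While $e_t\le1$, both iterates lie in the ball and $e_{t+1}\le\Lambda(e_t+2^{-L})$. Induction gives
$$|U_T-F_L(S_{\le k})|\le(2\Lambda)^{T+1}2^{-L}$$
whenever the right side is at most one. Otherwise the bound is trivial. Finally, $(2\Lambda)^{T+1}\le\exp(C^T)$.

**Sampling error.** By Lemma 8, $\widehat S_{\le k}-S_{\le k}\to0$ in probability, uniformly over $\mathcal P_d$. By Lemma 7, $S_{\le k}$ lies in a fixed compact set. The claim follows because $F_L$ is bounded and continuous. ∎

The same compactness gives a consequence that we use repeatedly.

**Uniform continuity.** *For every $\varepsilon>0$, there are $k'$ and $\gamma>0$ such that all $P,P'\in\mathcal P$ satisfy*
$$\|S_{\le k'}(P)-S_{\le k'}(P')\|_\infty\le\gamma\quad\Longrightarrow\quad|U_T(P)-U_T(P')|\le\varepsilon.\tag{6}$$

## B Two tools for the lower bounds

Let $\mathsf A$ and $\mathsf B$ be channels with a common finite input set. We say that $\mathsf B$ *dominates* $\mathsf A$ if $\mathrm{KL}(\mathsf A\mu\|\mathsf A\nu)\le\mathrm{KL}(\mathsf B\mu\|\mathsf B\nu)$ for all input laws $\mu,\nu$. This is the classical "less noisy" order.

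**Lemma 9** (Polyanskiy & Wu, 2017). *(i) If $\mathsf B_i$ dominates $\mathsf A_i$ for each $i$, then $(\mathsf B_i)_i$ dominates $(\mathsf A_i)_i$, where the outputs are independent given the input.*

*(ii) Multiplying a sign by an independent sign of mean $\rho$ is dominated by revealing it with probability $\rho^2$ and erasing it otherwise.*

*Proof.* For (i), let $Y$ collect all outputs except the $i$-th. By the chain rule, the joint divergence is the divergence of $Y$ plus $\mathbb E_\mu\mathrm{KL}(\mathsf A_i\mu_Y\|\mathsf A_i\nu_Y)$, where $\mu_Y,\nu_Y$ are the input posteriors. So the channels can be replaced one at a time. Part (ii) is the statement that the binary symmetric channel contracts KL divergence by the factor $\rho^2$ (Ahlswede & Gács, 1976). ∎

**Lemma 10.** *Consider a bipartite graph with $N$ rows and $n$ columns, whose edges appear independently with probability at most $c/n$. Call a component good if it is a tree with at most $k$ rows. If $c,k$ are fixed and $N\ll n^{k/(k+1)}$, the expected number of edges outside good components tends to zero.*

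*Proof.* Take such an edge. If its component has more than $k$ rows, grow a tree from the edge, adding one row and at most one column at a time. This places the edge in a tree with $k+1$ rows and at most $k+1$ columns.

Otherwise the component contains a cycle. Joining the edge to the cycle by a shortest path gives a subgraph with between $2$ and $k$ rows, $O(k)$ columns, and at least as many edges as vertices.

There are finitely many shapes of either kind. A shape with $j$ rows, $l$ columns and $e$ edges has at most $N^jn^l(c/n)^e$ copies in expectation. This is $O(N^{k+1}/n^k)$ for the first kind and $O(N^2/n^2)$ for the second. Both tend to zero. ∎

## C Full proof of Theorem 1

### C.1 From approximate to exact agreement

A bank gives only approximate statistics, whereas $E_k(T)$ is defined by exact agreement. The following lemma closes this gap uniformly in the dimension.

**Lemma 11.** *For every $\varepsilon>0$, there is $\delta>0$ with the following property. If $P,P'\in\mathcal P$ satisfy $\|S_{\le k}(P)-S_{\le k}(P')\|_\infty\le\delta$, then there are finitely supported $\widetilde P,\widetilde P'\in\mathcal P$ with*
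$$S_{\le k}(\widetilde P)=S_{\le k}(\widetilde P'),\qquad|U_T(\widetilde P)-U_T(P)|\le\varepsilon,\qquad|U_T(\widetilde P')-U_T(P')|\le\varepsilon .$$

*Proof.* Take $k'\ge k$ and $\gamma$ from (6).

**Finite support.** Replace $x$ by its conditional mean given the prompt, the labels and its cell in a finite partition of $\mathbb R^D$. This preserves (2) by Jensen's inequality, and converges to $x$ in $L^2$ along suitable partitions. By Lemma 7, we may assume that $P,P'$ are finitely supported and agree to order $k$ within $2\delta$, having changed $S_{\le k'}$ by at most $\gamma/2$.

**Two operations.** Scaling features by $\alpha\in(0,1]$ multiplies $S_\tau$ by $\alpha^{2(|\tau|-1)}$. The *orthogonal mixture* $\bigoplus_i\lambda_iP_i$ draws from $P_i$ with probability $\lambda_i$, placing the feature spaces orthogonally. Because trees are connected,
$$S_\tau\Big(\bigoplus_i\lambda_iP_i\Big)=\sum_i\lambda_i^{|\tau|}S_\tau(P_i).\tag{7}$$
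Both operations preserve (2).

Let $\mathcal L$ be the span of all differences of $S_{\le k}$ between finitely supported instances in $\mathcal P$. It is invariant under scaling features by $1/2$. This operator has distinct eigenvalues on distinct orders, so $\mathcal L$ is invariant under every rescaling of coordinates that depends only on $|\tau|$.

**Correction.** Fix finitely supported $P_1,\dots,P_n\in\mathcal P$ whose differences span $\mathcal L$. For a probability vector $\lambda$ with all $\lambda_i\ge1/(2n)$, scale $P_i$ by $(2n\lambda_i)^{-1/2}$ and form the orthogonal mixture $H_\lambda$. Then
$$S_\tau(H_\lambda)=(2n)^{1-|\tau|}\sum_i\lambda_iS_\tau(P_i).$$
Set
$$\widetilde P=(1-s)P\oplus sH_{\rm unif},\qquad \widetilde P'=(1-s)P'\oplus sH_\lambda .$$
By (7) and Lemma 7, a fixed small $s>0$ changes $S_{\le k'}$ by at most $\gamma/2$, uniformly in $P,P',\lambda$. The new instances agree to order $k$ precisely when
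$$\sum_i\Big(\lambda_i-\frac1n\Big)S_\tau(P_i)=(2n)^{|\tau|-1}\Big(\frac{1-s}s\Big)^{|\tau|}\big(S_\tau(P)-S_\tau(P')\big)\qquad(|\tau|\le k).$$
The right side is a vector in $\mathcal L$ of size $O(\delta)$. As $\lambda$ varies, the left side covers a fixed neighborhood of zero in $\mathcal L$. A solution therefore exists for small $\delta$, and (6) finishes the proof. ∎

In particular, the supremum defining $E_k(T)$ may be restricted to finitely supported instances.

### C.2 Upper bound

Fix $\varepsilon>0$ and take $\delta$ from Lemma 11. Consider
$$I=\{U_T(P'):P'\in\mathcal P,\ \|S_{\le k}(P')-\widehat S_{\le k}\|_\infty<\delta/2\}.$$
Predict $(\inf I+\sup I)/2$, or $1/2$ if $I$ is empty. By Lemma 11, $I$ has diameter at most $2E_k(T)+2\varepsilon$. By Lemma 8, it contains $U_T(P)$ with probability $1-o(1)$, uniformly over $\mathcal P_d$. Hence $\limsup\mathcal R_T(M,d)\le E_k(T)+\varepsilon$.

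### C.3 Lower bound

Fix $\varepsilon>0$ and finitely supported $P,P'\in\mathcal P$ with equal $S_{\le k}$. Place both in one space $\mathbb R^m$, and write $z$ for their features.

**Hiding the instances.** Fix a small $\delta>0$. Let $W\in\mathbb R^{d\times m}$ have independent rows $w_l$, uniform on the sphere of radius $\sqrt m$. Put $A=(1-\delta)W/\sqrt d$.

For large $d$, define $P^W$ as follows. Draw $(z,r,r^\star)$ from $P$. Then draw $x\in\{\pm\delta\}^d$ with independent coordinates and mean $Az$, and output $(x,r,r^\star)$. Define $P'^W$ likewise.

With probability $1-o(1)$, we have $\|W^\top W/d-I\|\le\delta$. On this event $\|A\|^2\le1-\delta^2$, and Hoeffding's lemma gives
$$\mathbb E e^{\langle\theta,x\rangle}\le e^{\delta^2\|\theta\|^2/2}\,\mathbb Ee^{\langle A^\top\theta,z\rangle}\le e^{\|\theta\|^2/2}.$$
Since $\|x\|^2\le d$, both instances belong to $\mathcal P_d$.

On the same event, the isometry $O=W(W^\top W)^{-1/2}$ satisfies $\|A-O\|\le2\delta$. Thus $\mathbb E\langle v,x-Oz\rangle^2\le5\delta^2$ for unit $v$. Isometries preserve tree statistics. By Lemma 7 and (6), we can fix $\delta$ so that
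$$|U_T(P^W)-U_T(P)|\le\varepsilon,\qquad|U_T(P'^W)-U_T(P')|\le\varepsilon.\tag{8}$$

Let $\mathbb B,\mathbb B'$ be the laws of the two banks, averaged over the unconditioned $W$. We show that $\mathrm{KL}(\mathbb B\|\mathbb B')\to0$.

**Reduction to a sparse graph.** There are $N=|Q|M$ rollouts. Their types have the same law under both instances, since the order-one statistics agree. Condition on the types; the bounds below are uniform in them. The latent features $z_1,\dots,z_N$ remain independent.

Fix $H\ge1$ with $|\langle w_l,z\rangle|\le H/2$ on both supports. Given all $z_i$ and $w_l$, draw independent signs $Y_{il}$ with means $\langle w_l,z_i\rangle/H$. The normalized feature entry $x_{il}/\delta$ can be generated by multiplying $Y_{il}$ by an independent sign of mean
$$\rho=\frac{(1-\delta)H}{\delta\sqrt d}.$$
Let $\Gamma\subset[N]\times[d]$ contain each entry independently with probability $\rho^2=O(1/d)$. By Lemma 9, the conditional divergence between the banks is at most
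$$\mathbb E_\Gamma\,\mathrm{KL}\big(\mathrm{Law}_P(Y_\Gamma)\,\|\,\mathrm{Law}_{P'}(Y_\Gamma)\big).\tag{9}$$
Different components of $\Gamma$ involve disjoint sets of the independent variables $z_i,w_l$. The divergence in (9) is therefore a sum over components.

**Good components contribute zero.** The law of a sign vector is determined by the expectations of its subproducts. For a set $F$ of edges in a good component,
$$\mathbb E\prod_{(i,l)\in F}Y_{il}=H^{-|F|}\,\mathbb E\prod_{(i,l)\in F}\langle w_l,z_i\rangle .$$
Integrate out each $w_l$. For a set $J$ of rows, the expectation $\mathbb E_w\prod_{i\in J}\langle w,z_i\rangle$ vanishes if $|J|$ is odd. Otherwise it equals
$$\gamma_{m,|J|}\sum_{\text{pairings of }J}\ \prod_{\text{pairs }\{i,i'\}}\langle z_i,z_{i'}\rangle$$
for a constant $\gamma_{m,|J|}$. This is the Gaussian pairing formula with the radius factored out.

A choice of pairings at all columns defines a multigraph on the rows, using each edge of $F$ exactly once. A cycle or double edge in it would give a closed trail in $F$, which is impossible. So the multigraph is a forest on at most $k$ vertices.

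The expectation over the $z_i$ factors over the trees of this forest. A tree $\tau$ contributes $S_\tau/\prod_v\mathbb E_{a(v)}[1]$, which is the same under $P$ and $P'$. Hence the two laws coincide on every good component.

**Other components are negligible.** Each sign has conditional mean in $[-1/2,1/2]$. On a component with $e$ edges, every pattern therefore has probability between $(1/4)^e$ and $(3/4)^e$ under both laws. Its divergence is at most $e\log3$. By Lemma 10, (9) tends to zero when $M\ll d^{k/(k+1)}$.

**Conclusion.** Pinsker's inequality gives $\mathrm{TV}(\mathbb B,\mathbb B')\to0$. Any predictor, which we may clip to $[0,1]$, satisfies
$$\mathbb E_{\mathbb B}|\widehat U-U_T(P)|+\mathbb E_{\mathbb B'}|\widehat U-U_T(P')|\ge(1-\mathrm{TV}(\mathbb B,\mathbb B'))\,|U_T(P)-U_T(P')|.$$
By (8), each term on the left is at most the predictor's worst-case error plus $\varepsilon+o(1)$. Letting $\varepsilon\to0$ and taking the supremum over $P,P'$ gives $\liminf\mathcal R_T(M,d)\ge E_k(T)$.

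### C.4 Adaptive rollouts

Only the lower bound needs proof. Choose $\gamma>0$ with $\beta+2\gamma<1-1/(k+1)$, and put $\Lambda=d^\gamma$. To simulate a rollout from $\pi_\theta$ with $\|\theta\|\le R$, draw base rollouts and accept each with probability $\min\{1,e^{\langle\theta,x\rangle}/\Lambda\}$.

The normalizer of $\pi_\theta$ is at least one. With $p=2/\gamma$, the total variation error is thus at most
$$\mathbb E(e^{\langle\theta,x\rangle}-\Lambda)_+\le\Lambda^{-p}e^{(p+1)^2R^2/2}=O(d^{-2}).$$
For large $d$, the acceptance probability is at least $1/(2\Lambda)$. By Markov's inequality, a base bank of size $\lceil M\Lambda^2\rceil$ simulates the entire interaction up to total variation $o(1)$, uniformly over $\mathcal P_d$. Appendix C.3 applies to a bank of this size. ∎

## D Full proof of Theorem 2

**Construction.** We use the same law at every prompt. Let
$$m=\lceil\log_2(k+1)\rceil,\qquad n=\Big\lfloor\frac{d-2}{2m}\Big\rfloor,\qquad c=\frac1{2(2m+1)} .$$
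The feature consists of a uniform sign $y$ and $2m$ independent standard Gaussian blocks $x_j,x'_j\in\mathbb R^n$, two for each *level* $j\le m$. It satisfies (2), and $\mathbb E\|x\|^4\le(2mn+2)^2\le d^2$. The oracle is $r^\star=\mathbf 1\{y=1\}$.

For sign vectors $w_j,w_j'\in\{\pm1\}^n$, put $s_j=\sin(\langle w_j,x_j\rangle/\sqrt n)$ and define $s'_j$ likewise. Set $s_0=s_0'=1$. Given the features, the verifier accepts with probability $(1+g)/2$, where
$$g=c\Big[\sum_{j=1}^ms_{j-1}s'_{j-1}(s_j+s'_j)+\sigma\,y\,s_ms'_m\Big].$$
The bracket has $2m+1$ terms, so $|g|\le1/2$. We call the last one the *top term*.

**Proof of (a).** Under $\pi_\theta$, each Gaussian block is shifted by its parameter block $\theta^{(j)}$, and $y$ has mean $\tanh\theta^{(y)}$. Put $u_j=\langle w_j,\theta^{(j)}\rangle/\sqrt n$ and $v=\sigma\theta^{(y)}$. By symmetry, the primed and unprimed coordinates stay equal. The mean of $s_j$ is $b_j=e^{-1/2}\sin u_j$. With $b_0=1$ and $b_{m+1}=\frac12\tanh v$, the update (1) reads
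$$\Delta u_j=\frac{\eta c}{2\sqrt e}\,(b_{j-1}^2+2b_jb_{j+1})\cos u_j,\qquad\Delta v=\frac{\eta c}2\,b_m^2\operatorname{sech}^2v .$$
Inductively, the coefficient of $\cos u_j$ lies in $[0,1]$. Since $\cos u\le\pi/2-u$ on $[0,\pi/2]$, every $u_j$ is nondecreasing and stays in this interval. Also $v$ is nondecreasing from zero.

If $j=1$ or $u_{j-1}\ge\pi/4$, then $\Delta u_j\ge\eta c/26$ until $u_j\ge\pi/4$. So $u_m\ge\pi/4$ after $O(m^2/\eta)$ steps.

Let $p=(1+\tanh v)/2\ge1/2$. While $p\le1-\varepsilon$, we have $\operatorname{sech}^2v=4p(1-p)\ge2\varepsilon$, so each later step increases $v$ by at least $\eta c\varepsilon/(2e)$. Hence $p\ge1-\varepsilon$ after $O_{\eta,\varepsilon}(m)$ further steps, and at all later times. The accuracy is $p$ if $\sigma=1$ and $1-p$ if $\sigma=-1$.

**Comparison with random parity checks.** View one rollout as a channel with input $(\sigma,w)$. Let $\mathrm h_\kappa$, for $\kappa\in\mathbb N_0^n$, be the orthonormal Hermite polynomials. Their generating function gives
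$$s_j=\sum_{|\kappa|\text{ odd}}(-1)^{(|\kappa|-1)/2}\sqrt{\mathsf p(\kappa)}\;w_j^\kappa\,\mathrm h_\kappa(x_j),\qquad \mathsf p(\kappa)=\frac{e^{-1}n^{-|\kappa|}}{\kappa!}.$$
Here $\mathsf p$ is the law of $n$ independent $\mathrm{Poisson}(1/n)$ counts.

An *index* $\iota$ consists of a term of $g$ and a multi-index of odd total degree for each Gaussian block in that term. Let $\mathsf p_\iota$ be the product of their probabilities. Let $\chi_\iota$ be the product of their monomials in $w$, multiplied by $\sigma$ for the top term. Distinct terms involve distinct sets of blocks. Thus $g$ has an expansion in fixed orthonormal functions of the features, with coefficients $\pm c\sqrt{\mathsf p_\iota}\,\chi_\iota$.

For input laws $\mu,\nu$, write $\Delta_\iota=\mathbb E_\mu\chi_\iota-\mathbb E_\nu\chi_\iota$. The law of $(x,r^\star)$ does not depend on the input. Bounding KL by $\chi^2$, the divergence of one rollout is at most
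$$\mathbb E_x\frac{(\mathbb E_\mu g-\mathbb E_\nu g)^2}{1-(\mathbb E_\nu g)^2}\le\frac43c^2\sum_\iota\mathsf p_\iota\Delta_\iota^2 .$$

The *check channel* picks a uniform term and draws a $\mathrm{Poisson}(1/n)$ count for each coordinate of its Gaussian blocks. If every such block has an odd total, it reveals the resulting index $\iota$ and the sign $\chi_\iota$. Otherwise it reveals nothing. Index $\iota$ has probability $2c\,\mathsf p_\iota$. By Pinsker's inequality, the divergence of this channel is at least $c\sum_\iota\mathsf p_\iota\Delta_\iota^2$. Since $c\le3/4$, it dominates a rollout.

**Proof of (b).** Let $\nu$ be uniform on $(\sigma,w)$, and let $\mu$ be $\nu$ conditioned on either value of $\sigma$. Call a set of revealed checks *decisive* if the product of its monomials is identically $\sigma$. By linear algebra over $\mathbb F_2$, the revealed signs determine $\sigma$ if a decisive set exists, and are independent of $\sigma$ otherwise. Lemma 9 thus bounds the divergence of the banks by
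$$\log2\cdot\Pr[\text{the $|Q|M$ checks contain a decisive set}].\tag{10}$$

Form a multigraph with checks as rows, the $2mn$ coordinates of $w$ as columns, and the counts as edge multiplicities. A multiple edge occurs with probability $O(M/n)=o(1)$. The underlying simple graph can be coupled inside one with independent edges of probability $1/n$. By Lemma 10, with probability $1-o(1)$ every component is a tree with at most $k$ rows.

Suppose this event holds and a decisive set exists. Keep only the rows of that set. Every column now has even degree, and some row uses the top term. Root the component of that row at it. Each column in this component then has a child row.

We claim that a column of level $j$ has at least $2^j-1$ rows below it. Induct from the leaves, and consider a child row of the column.

- If its term contains both blocks of level $j$, it has a child column in the other block. The claim follows by induction.
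- If not, and $j=1$, the row itself suffices.
- Otherwise its term is $s_{j-1}s'_{j-1}s_j$ or $s_{j-1}s'_{j-1}s'_j$. It has child columns in both blocks of level $j-1$, giving at least $1+2(2^{j-1}-1)=2^j-1$ rows.

The root has at least two child columns of level $m$. Its component therefore has at least $2^{m+1}-1>k$ rows, a contradiction. So (10) tends to zero, and Pinsker's inequality and the triangle inequality prove (b).

**Proof of (c).** Rotate each block so that its hidden direction is the first coordinate. The remaining coordinates are centered and independent of the first coordinates, $y$ and the labels. By (4) and induction, all messages vanish in those remaining coordinates. Hence $S_\tau$ depends on neither $w$ nor $d$.

If a statistic of order at most $k$ depended on $\sigma$, Lemma 8 would give a consistent test for $\sigma$ when $d^{1-1/k}\ll M\ll d^{1-1/(k+1)}$. This contradicts (b). ∎

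## E Remaining proofs

### E.1 Proof of Corollary 4

The sequence $E_k(T)$ is nonincreasing. Theorem 3 gives $E_{L^T}(T)\le\exp(C^T)2^{-L}$, so $E_k(T)\to0$ and $k^\star\le e^{O(T^2)}$. Theorem 2(a,c), applied with a tolerance smaller than $1/2-\varepsilon$, gives $E_k(T)>\varepsilon$ whenever $T\ge C\log^2(k+1)$. Thus $k^\star\ge e^{c\sqrt T}$ for large $T$. The formula for the exponent follows from Theorem 1 and monotonicity of $\mathcal R_T$ in $M$.

For positivity, use the following one-dimensional law at every prompt. With probability $1/2$, let $x=-1/2$ and $r=r^\star=0$. Otherwise let $r=1$ and $x=B/k$, where $B\sim\mathrm{Bin}(k,1/2)$. Hoeffding's lemma gives (2). On accepted rollouts, let $r^\star$ indicate that $B$ is even in one instance and that it is odd in the other.

We have $\mathbb E[(-1)^BB^l]=0$ for $l<k$, and all degrees in a tree of order at most $k$ are below $k$. So the instances agree to order $k$. They share the same $\theta_T>0$. Their accuracies differ by a positive multiple of
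$$\mathbb E[(-1)^Be^{\theta_TB/k}]=2^{-k}(1-e^{\theta_T/k})^k\ne0.\qquad∎$$

### E.2 Proof of Proposition 5

**(a)** Let $z$ be a uniform sign, $r=r^\star=\mathbf 1\{z=1\}$ and $x=(z\mu+\xi)/\sqrt2$. Here $\xi\sim N(0,I_d)$ and $\mu\in\{\pm d^{-1/2}\}^d$. These instances lie in $\mathcal P_d$ for $d\ge3$, and
$$U(\theta)=V(\theta)=\big(1+e^{-\sqrt2\langle\mu,\theta\rangle}\big)^{-1}.$$
The iteration (1) moves along $\mu$ by a recursion independent of $d$, and its accuracy tends to one.

Draw $\mu$ uniformly. Given the past, a rollout's label carries at most $\log2$ nats about $\mu$. Given the label, its feature is equivalent to $z\mu+N(0,I_d)$, which carries at most $1/2$ nat. After $M$ rollouts, any output $\widehat\theta$ therefore has $I(\mu;\widehat\theta)\le2M$.

Suppose $\|\widehat\theta\|\le R$. An independent copy $\mu'$ of $\mu$ satisfies $\mathbb Ee^{\lambda|\langle\mu',\widehat\theta\rangle|}\le2e^{\lambda^2R^2/(2d)}$. The Donsker–Varadhan inequality, used as in Xu & Raginsky (2017), gives
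$$\mathbb E|\langle\mu,\widehat\theta\rangle|\le R\sqrt{2(2M+\log2)/d}=o(1).$$
Hence $\mathbb E\,U(\widehat\theta)\le1/2+o(1)$.

**(b)** Let $x$ be uniform on $\{\pm1\}^d$, and let $r=r^\star$ be an independent fair bit. Then $U\equiv1/2$. With $\bar r$ the mean reward in the bank,
$$\ell_1(i)=\frac\eta M\Big[d(r_i-\bar r)+\sum_{j\ne i}K_{ij}(r_j-\bar r)\Big].$$
By Hoeffding's inequality, all $M$ sums over $j\ne i$ have modulus at most $d/4$, except with probability $2Me^{-d/(32M)}=o(1)$. With probability $1-o(1)$, some rollout is also accepted. On these events, every accepted logit exceeds every rejected logit by at least $\eta d/(2M)$.

While this gap is at least $\eta d/(4M)$, the rejected mass is at most $Me^{-\eta d/(4M)}$. Each step then changes a logit by at most $2dMe^{-\eta d/(4M)}=o(1)$. The gap therefore persists through step $T$, and the prediction tends to one. ∎

### E.3 Proof of Proposition 6

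Let $\theta_t(s)$ denote the iterates with complex step size $s$, and put $\Psi(s)=U(\theta_T(s))$. Cauchy's estimates bound $\nabla V$ and $\nabla^2V$ on the $\rho/2$-neighborhood in (i), independently of dimension. For $s_0\in[0,\eta]$, as long as the iterates remain in that neighborhood,
$$\|\theta_{t+1}(s)-\theta_{t+1}(s_0)\|\le C\|\theta_t(s)-\theta_t(s_0)\|+C|s-s_0|.$$
Thus $\Psi$ is holomorphic and bounded by $B$ on a convex neighborhood $\Omega$ of $[0,\eta]$ that depends only on $\rho,B,\eta,T$.

Let $\psi$ map the unit disk conformally onto $\Omega$, with $\psi(0)=0$. The Taylor coefficients of $\Psi\circ\psi$ are bounded by $B$, so its series converges geometrically at $\psi^{-1}(\eta)$. For some fixed $k$, it follows that $U_T=\Psi(\eta)$ is within $\varepsilon$ of a fixed linear combination of $\Psi^{(j)}(0)$, $j<k$.

Differentiate $\theta_t(s)=s\sum_{t'<t}\nabla V(\theta_{t'}(s))$ at zero. By induction and the chain rule, $\Psi^{(j)}(0)$ is a fixed linear combination of tensor contractions along trees with $j+1$ vertices. A vertex of degree $l$ carries one of
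$$\nabla^lV(0)=\mathbb E[r\,\nabla^lf(0)],\qquad\nabla^lU(0)=\mathbb E[r^\star\nabla^lf(0)].$$
Estimate each tensor on its own batch, averaging over prompts. The first bound in (ii) controls the root variance and the message means in the proof of Lemma 8. The second controls the message variances. That proof therefore gives an unbiased estimate of each contraction with variance $O(M^{-1}(1+d/M)^{k-1})=o(1)$. The real part of the resulting linear combination is the required predictor. ∎
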